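\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}

\title{A Short Proof of the Congero--Zeger Characterization\\
of Optimal Binary Prefix Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Congero and Zeger showed that a binary prefix code for a finite source with
positive probabilities is optimal exactly when it is complete and strongly
monotone. A short self-contained proof is given, which works with codeword
lengths and uses neither Gallager's sibling property nor the optimality of
Huffman codes.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

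This note is about recognizing when a binary prefix code has the least
possible average length. We give a simpler proof of the following theorem.

\begin{theorem}[{Congero and Zeger~\cite[Theorem 1.1]{CZ}}]
\label{thm:main}
For a finite source with positive probabilities, the optimal binary prefix
codes are exactly those that are complete and strongly monotone.
\end{theorem}

Positivity is left implicit in~\cite{CZ}, but the statement needs it: for the
probabilities $1,0$, the code with codewords $0,10$ is optimal and not
complete. We use positivity only to show that optimal codes are complete.

The rest of this section reviews earlier work. Section~\ref{sec:defs} fixes
notation, and Section~\ref{sec:main} contains the proof.

In 1952, Huffman~\cite{Huffman} constructed optimal codes by repeatedly
merging two least probable symbols. In 1978, Gallager~\cite{Gallager}
identified the codes that arise in this way by a condition on the ordering of
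their tree nodes, the ``sibling property''. Other optimal codes exist,
although each has the same codeword lengths as some Huffman
code~\cite{Manickam}. Congero and Zeger introduced strong monotonicity to
describe all optimal codes, and applied it to competitive optimality
in~\cite{CZ-competitive}.

Their proof of Theorem~\ref{thm:main} is the only earlier one we know of.
Given a complete and strongly monotone code, it builds a second code tree by
sorting and re-pairing the nodes of each row, and checks that this tree has
the sibling property. The second code is then a Huffman code by Gallager's
theorem, and so is optimal by Huffman's theorem. A lemma on codes with equal
codeword lengths carries optimality back to the given code.

Our proof rests on the observation that \emph{strong monotonicity is preserved
when two symbols of equal codeword length are merged}. The given code can
therefore be compared directly with any competitor, by merging the same two
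symbols in both. The merging step is Huffman's, and the induction is modeled
on the textbook analysis of his algorithm~\cite[Chapter 5]{CT}. Kosolobov and
Merkurev~\cite[Lemma 4]{KM} use a similar induction on a code that is already
known to be optimal. With strong monotonicity as its hypothesis, this
induction gives the whole sufficiency half of the theorem. The proof
in~\cite{CZ} needs Huffman's theorem as just one of its steps, and the other
steps (the second tree, the sibling property, Gallager's theorem, and the
transfer between codes) are not needed here.

For necessity, we keep the idea in~\cite{CZ} of lengthening one set of
codewords and shortening another. There the size of the change depends on the
two Kraft sums. A change of one bit turns out always to suffice, which reduces
the Kraft sum computation to a single line.

\section{Definitions}
\label{sec:defs}

A \textit{source} consists of a finite nonempty set $S$ of symbols and a
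probability distribution $P$ on $S$. A (binary) \textit{prefix code} gives
each symbol a binary word, its \textit{codeword}, so that the codeword of one
symbol is never a prefix of that of another. The empty codeword can occur only
when $|S|=1$.

The nodes of the \textit{code tree} are the prefixes of the codewords. The
root is the empty word, and the children of a node $w$ are whichever of $w0$
and $w1$ are nodes. Thus the leaves are the codewords. The code is
\textit{complete} if no node has exactly one child.

A \textit{length assignment} is any function $l\colon S\to\mathbb{Z}$. Its
\textit{Kraft sum} on a set $U\subseteq S$ and its \textit{average length} are
\[
K_l(U)=\sum_{y\in U}2^{-l(y)}
\qquad\text{and}\qquad
L(l)=\sum_{y\in S}P(y)\,l(y).
\]
A prefix code \textit{has lengths $l$} if the codeword of each symbol $y$ has
$l(y)$ bits. It is \textit{optimal} if $L(l)\le L(m)$ whenever some prefix
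code has lengths $m$.

The following lemma is classical (see also~\cite[Chapter 5]{CT}). We include a
proof so that no outside result is needed.

\begin{lemma}[Kraft~\cite{Kraft}]
\label{lem:kraft}
A prefix code with lengths $l$ exists if and only if $K_l(S)\le 1$. Such a
code is complete if and only if $K_l(S)=1$.
\end{lemma}

\begin{proof}
Give each node at depth $r$ of a code tree the weight $2^{-r}$. A node with
two children passes all of its weight to them, and a node with one child
passes on only half. So the leaves have total weight at most $1$, with
equality exactly when the code is complete.

Conversely, suppose $K_l(S)\le1$, which forces $l\ge0$. Choose codewords in
order of non-decreasing length. If $U$ is the set of symbols treated before
$y$, then $2^{l(y)}K_l(U)<2^{l(y)}$ words of length $l(y)$ begin with an
earlier codeword. Any other word of that length can be given to $y$.
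\end{proof}

\section{Proof of the characterization}
\label{sec:main}

This section recalls strong monotonicity, shows that merging preserves it, and
then proves Theorem~\ref{thm:main}.

\begin{definition}[{\cite[Definition 3.1]{CZ}}]
\label{def:sm}
A length assignment $l$, or a prefix code with lengths $l$, is
\textit{strongly monotone} if $P(A)\ge P(B)$ whenever $A,B\subseteq S$ satisfy
$K_l(A)=2^{-i}$ and $K_l(B)=2^{-j}$ for integers $i<j$.
\end{definition}

Let $x$ and $y$ be distinct symbols with $l(x)=l(y)$. To \textit{merge} them
is to replace them by a single symbol $z$ of probability $P(x)+P(y)$ and
length $l(x)-1$. This produces a smaller source with a length assignment $l'$.

\begin{lemma}
\label{lem:merge}
Merging $x$ and $y$ leaves the total Kraft sum unchanged and lowers the
average length by $P(x)+P(y)$. If $l$ is strongly monotone, then so is $l'$.
\end{lemma}

\begin{proof}
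The symbol $z$ has the same probability and the same Kraft sum as the set
$\{x,y\}$. Hence replacing $z$ by $x$ and $y$ turns any set of new symbols
into a set of old symbols with the same probability and Kraft sum. This proves
the first and last assertions. The average length drops by $P(x)+P(y)$ because
that much probability has its length reduced by one.
\end{proof}

Each step of our induction compares only single symbols. The next example
shows why the hypothesis must nevertheless concern sets.

\begin{example}
Take the probabilities $\frac38,\frac38,\frac18,\frac18$ with lengths
$2,2,2,2$, as in~\cite[Example 3.2]{CZ}. No two single symbols violate
Definition~\ref{def:sm}. After the last two symbols are merged, however, a
symbol of probability $\frac14$ has a smaller length than one of probability
$\frac38$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If a node of a code tree has exactly one child, then contracting the edge
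between them shortens some codewords and lengthens none. Since the
probabilities are positive, an optimal code is therefore complete. Also,
repeated contraction makes any prefix code complete without increasing its
average length.

\medskip\noindent\textit{Necessity.}
Let an optimal code have lengths $l$, and let $A$ and $B$ be as in
Definition~\ref{def:sm}, so that $K_l(A)\ge2K_l(B)$. Form $m$ from $l$ by
adding $1$ on $A$ and then subtracting $1$ on $B$. The first change halves the
Kraft terms of $A$. The second doubles the terms of $B$, none of which has
grown. Hence
\[
K_m(S)\le K_l(S)-\tfrac12K_l(A)+K_l(B)\le1 .
\]
By Lemma~\ref{lem:kraft}, some prefix code has lengths $m$, so
$P(A)-P(B)=L(m)-L(l)\ge0$. Thus $l$ is strongly monotone.

\medskip\noindent\textit{Sufficiency.}
By the first paragraph, only complete competitors need be considered. By
Lemma~\ref{lem:kraft}, it is then enough to show, for every source, that
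\begin{quote}
if $K_l(S)=K_m(S)=1$ and $l$ is strongly monotone, then $L(l)\le L(m)$.
\end{quote}
We use induction on $n=|S|$. If $n=1$, then $l=m=0$, so let $n\ge2$.

Number the symbols $1,\dots,n$ in order of non-decreasing $l$, with more
probable symbols first in case of a tie. Strong monotonicity, applied to
single symbols, gives $P(1)\ge\dots\ge P(n)$. We may assume that $m$ is also
non-decreasing, since exchanging two values $m(k)>m(k+1)$ preserves $K_m(S)$
and changes $L(m)$ by
\[
\bigl(P(k)-P(k+1)\bigr)\bigl(m(k+1)-m(k)\bigr)\le0 .
\]
By Lemma~\ref{lem:kraft}, both $l$ and $m$ are the lengths of complete codes.
In such a code, a deepest leaf shares its parent with another deepest leaf, so
\[
l(n-1)=l(n)\qquad\text{and}\qquad m(n-1)=m(n).
\]
Merge the symbols $n-1$ and $n$ in both assignments, obtaining $l'$ and $m'$
on the same source of $n-1$ symbols. By Lemma~\ref{lem:merge}, both have Kraft
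sum $1$, the assignment $l'$ is strongly monotone, and the two average lengths
have dropped by the same amount. The induction hypothesis now gives
\[
L(m)-L(l)=L(m')-L(l')\ge0 . \qedhere
\]
\end{proof}

\end{document}
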